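\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathsf{d}}
\renewcommand{\hat}{\widehat}
\newcommand{\dP}{\delta_P}
\newcommand{\Qba}{Q_{\beta_\alpha}}

\title{A short proof of consistency for conformal robust set estimation}
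\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the exponential bound of Cholaquidis,
Joly and Moreno for the symmetric difference between the conformal region
built from the half-mass radius and its population target $\Qba$. The
original proof rests on Vapnik--Chervonenkis theory for Euclidean balls.
Ours uses only binomial tail bounds, after writing each conformal score as
a monotone function of the median of $n$ uniform variables. Under the same
assumption it gives a smaller bound, with $2(n+1)$ in place of the factor
$2C(n^{2d+2}+1)$, and it holds in every separable metric space. As a
by-product, the rate $O((\log n/n)^{1/2})$ improves to $O(n^{-1/2})$.
\end{abstract}

\section{Introduction}

From a sample $\aleph_n=(X_1,\dots,X_n)$ and a score, conformal prediction
produces a set $\gamma^\alpha(\aleph_n)$ that contains a new observation
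with probability at least $1-\alpha$ \cite{vovk}. Coverage alone says little
about the shape of this set, so one also asks whether it approaches a
deterministic limit, and how fast. For kernel density scores this was
studied in \cite{lei}, and for split conformal sets we refer to
\cite[Section~5.4]{abb}.

Scores built from distances have received attention as well. Ranks of
nearest-neighbour distances were analysed in \cite{zhao} for anomaly
detection. Split conformal sets based on a conditional version of the
distance to a measure \cite{ccm} were studied in \cite{qiu}, under an
entropy condition on the class of balls.

Cholaquidis, Joly and Moreno \cite{cjm} score a point by the radius needed
to enclose more than half of the other observations. Their main result
\cite[Theorem~6.4]{cjm} is an exponential bound, in $\R^d$, for the
probability that the full conformal region and a population central set
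$\Qba$ disagree at a new observation. Their proof, the only one we know,
controls every leave-one-out empirical measure on every ball, for every
candidate point. It combines the Vapnik--Chervonenkis dimension of balls,
Sauer's lemma and Devroye's inequality, passes from the sample to the
leave-one-out bags, converts masses into radii, and then compares radii
with two auxiliary levels.

In this work we replace that chain by two observations. First, when the new
observation is itself random, each of the $n+1$ scores is, given its own
point, a sample median of $n$ i.i.d.\ real variables. Second, after clipping
all radii to a band around the calibrated level, the local regularity
assumption of \cite{cjm} gives one inequality valid at every point.

\paragraph{Our contribution.}
We keep the notation and the assumptions of \cite{cjm}, and use none of its
results.
\begin{itemize}
\item We prove \cite[Theorem~6.4]{cjm}, with a smaller last term and in any
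separable metric space, from one lemma on sample medians
(Lemma~\ref{lem:median}, Theorem~\ref{thm:main},
Remark~\ref{rem:comparison}). The explicit rate of
\cite[Corollary~6.6]{cjm} follows with better constants
(Corollary~\ref{cor:rate}).

\item As a supplement, we use the same lemma to remove the logarithm from
that rate (Proposition~\ref{prop:root-n}).
\end{itemize}

Several ideas come from earlier work. The last step of our main proof, which
splits the error into a level strip and two binomial counts, is that of
\cite{cjm}. Gu, Akoglu and Rinaldo \cite[Theorem~3.4]{gu} showed that
conditioning on each sample point in turn gives dimension-free bounds for
nearest-neighbour radii; they assume regularity at almost every point and
use a Vapnik--Chervonenkis inequality for concentric balls. The treatment of
mass radii as quantiles of a distance is the starting point of Chazal,
Massart and Michel \cite{cmm}, and the representation of order statistics
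through uniform ones is classical.

\paragraph{Organization.}
Sections~\ref{confinf}--\ref{target} set up the conformal region, the score
and the target. The proof of the main theorem occupies
Sections~\ref{tools} and~\ref{main}. Section~\ref{rates} deals with rates.

\section{Conformal inference}\label{confinf}

Let $P$ be a Borel probability on a separable metric space
$(\mathcal{X},\dist)$, for example $\R^d$. Fix $\alpha\in(0,1)$ and
$n\ge1$, and put $N:=n+1$. Let $X_1,\dots,X_N$ be i.i.d.\ with law $P$. The
first $n$ form the sample $\aleph_n$, and $X:=X_N$ is the new observation.

Given a score $A(\mathcal{B},z)$ of a point $z$ against a bag
$\mathcal{B}$ of $n$ points, set
\[
R_i:=A\big((X_j)_{j\le N,\,j\ne i},\,X_i\big)\quad(i\le N),
\qquad
p_X:=\frac1N\,\#\{i\le N:R_i\ge R_N\}.
\]
The conformal region $\gamma^\alpha(\aleph_n)$ consists of the points
which, put in the place of $X_N$, make this $p$-value exceed $\alpha$. Thus
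$X\in\gamma^\alpha(\aleph_n)$ if and only if $p_X>\alpha$.

\section{The half-mass radius score}\label{score}

\begin{definition}
Write $B(x,r)$ for the closed ball. For $m\in(0,1)$, the \emph{$m$-mass
radius} at $x$ is $\delta_{P,m}(x):=\inf\{r>0:P(B(x,r))>m\}$, and
$\dP:=\delta_{P,1/2}$ is called the \emph{half-mass radius}.
\end{definition}

These radii are finite, nondecreasing in $m$ and, by the triangle
inequality, $1$-Lipschitz in $x$. They are quantiles of $\dist(x,X)$.
Indeed, $r\mapsto P(B(x,r))$ is nondecreasing and right-continuous, so for
$r\ge0$,
\[
m<P(B(x,r))\ \Longrightarrow\ \delta_{P,m}(x)\le r
\ \Longrightarrow\ m\le P(B(x,r)).
\]
Hence, for every $x$ and for $U$ uniform on $(0,1)$,
\begin{equation}\label{eq:quantile}
\delta_{P,U}(x)\ \text{ has the same law as }\ \dist(x,X).
\end{equation}

The score of \cite{cjm}, for $\mathcal{B}=(y_1,\dots,y_n)$, is
\[
A(\mathcal{B},z):=\min_{I\subset\{1,\dots,n\},\ |I|>n/2}\ \
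\max_{j\in I}\dist(z,y_j).
\]
An admissible $I$ has at least $\mathbf{k}:=\lfloor n/2\rfloor+1$ elements,
and the best choice is the $\mathbf{k}$ points nearest to $z$. So $R_i$ is
the $\mathbf{k}$-th smallest of the $n$ distances $\dist(X_i,X_j)$,
$j\ne i$.

\section{The population target}\label{target}

\begin{definition}
The \emph{calibrated level} and the \emph{central set} are
\[
\beta_\alpha:=\inf\{\beta\ge0:\PP(\dP(X)\le\beta)\ge1-\alpha\},
\qquad
\Qba:=\{x:\dP(x)\le\beta_\alpha\}.
\]
\end{definition}

For $0<u<1/2$, put $I_u(x):=[\delta_{P,1/2-u}(x),\delta_{P,1/2+u}(x)]$. The
two assumptions below are those of \cite{cjm}. The main theorem needs only
the first.

\begin{assumption}\label{H1}
For some $\kappa,\rho_0>0$ and $u_0\in(0,1/2)$, each interval $I_u(x)$ with
$x\in\mathcal{X}$ and $0<u\le u_0$ that meets the band
$[\beta_\alpha-\rho_0,\beta_\alpha+\rho_0]$ has length at most $\kappa u$.
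\end{assumption}

\begin{assumption}\label{H2}
For some $L,c_-,c_+,t_0>0$ and all $0<t\le t_0$, the law of $\dP(X)$ gives
mass at least $c_-t$ to $(\beta_\alpha-t,\beta_\alpha]$, at least $c_+t$ to
$(\beta_\alpha,\beta_\alpha+t]$, and at most $Lt$ to their union.
\end{assumption}

We use \ref{H1} through the clipping map
\[
T(r):=\max\big\{-\rho_0,\ \min\{r-\beta_\alpha,\ \rho_0\}\big\}.
\]
This map is nondecreasing and $1$-Lipschitz, and it is constant on any
interval that misses the band. Therefore \ref{H1} implies that
\begin{equation}\label{eq:clip}
T(I_u(x))\text{ has length at most }\kappa u,
\qquad\text{for all }x\in\mathcal{X}\text{ and }0<u\le u_0 .
\end{equation}

\section{Consistency, exponential bounds and rates}\label{consistency}

\subsection{Binomial tools}\label{tools}

The only outside results behind the main theorem are the usual tail bounds
for $Y\sim\mathrm{Bin}(\ell,p)$: for $t\ge0$,
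\begin{equation}\label{eq:binomial}
\PP\big(Y\ge\ell(p+t)\big)\le e^{-2\ell t^2},
\qquad
\PP\big(Y\le\ell(p-t)\big)\le e^{-\ell t^2/(2p)},
\end{equation}
with $p>0$ in the second; see \cite[Theorem~1]{hoeffding} and
\cite[Theorem~2.1]{jlr}. Denote the clipped population and empirical scores
by $S_i:=T(\dP(X_i))$ and $\hat S_i:=T(R_i)$.

\begin{lem}\label{lem:median}
Under \ref{H1}, for all $i\le N$, $x\in\mathcal{X}$ and $0<u\le u_0$,
\[
\PP\big(|\hat S_i-S_i|\ge\kappa u\ \big|\ X_i=x\big)\le2e^{-2nu^2}.
\]
\end{lem}

\begin{proof}
Given $X_i=x$, the $n$ distances $\dist(x,X_j)$, $j\ne i$, are i.i.d. By
\eqref{eq:quantile} we may realize them as
$\delta_{P,U_1}(x),\dots,\delta_{P,U_n}(x)$, with $U_1,\dots,U_n$
independent and uniform on $(0,1)$. By monotonicity
$R_i=\delta_{P,M}(x)$, where $M$ is the $\mathbf{k}$-th smallest of the
$U_j$. Put $v:=|M-1/2|$, which is almost surely positive.

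Both $R_i$ and $\dP(x)$ lie in $I_v(x)$. So if $v<u$, then \eqref{eq:clip}
gives $|\hat S_i-S_i|\le\kappa v<\kappa u$. If $v\ge u$, then one of the
intervals $(0,1/2-u]$ and $[1/2+u,1)$ contains at least $n/2$ of the $U_j$.
For each interval this has probability at most $e^{-2nu^2}$, by
\eqref{eq:binomial}.
\end{proof}

\subsection{Consistency of the conformal region}\label{main}

For $\varepsilon>0$, let
\[
\omega(\varepsilon):=\PP(\beta_\alpha-\varepsilon<\dP(X)\le\beta_\alpha+\varepsilon),
\qquad
p^\pm_\varepsilon:=\PP(\dP(X)>\beta_\alpha\pm\varepsilon/2).
\]
As $\beta_\alpha$ is the smallest $(1-\alpha)$-quantile of $\dP(X)$, we
have $p^+_\varepsilon\le\alpha<p^-_\varepsilon$.

\begin{thm}\label{thm:main}
Under \ref{H1}, for every $n\ge1$ and
$0<\varepsilon\le\min\{\rho_0,4\kappa u_0\}$,
\begin{multline*}
\PP\big(X\in\gamma^\alpha(\aleph_n)\,\triangle\,\Qba\big)
\le\omega(\varepsilon)
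+\exp\Big\{-\frac{N(p^-_\varepsilon-\alpha)^2}{2p^-_\varepsilon}\Big\}
+\exp\big\{-2N(\alpha-p^+_\varepsilon)^2\big\}\\
+2N\exp\Big\{-2n\Big(\frac{\varepsilon}{4\kappa}\Big)^2\Big\}.
\end{multline*}
\end{thm}

\begin{proof}
Let $G$ be the event that $|\hat S_i-S_i|<\varepsilon/4$ for all $i\le N$.
By Lemma~\ref{lem:median} with $u=\varepsilon/(4\kappa)$ and a union bound,
$\PP(G^c)$ is at most the last term. Since $T$ is nondecreasing, on $G$,
\[
S_i-S_j\ge\varepsilon/2\ \Longrightarrow\ \hat S_i>\hat S_j
\ \Longrightarrow\ R_i>R_j .
\]
Let $Y^\pm:=\#\{i\le N:\dP(X_i)>\beta_\alpha\pm\varepsilon/2\}
\sim\mathrm{Bin}(N,p^\pm_\varepsilon)$. Because $\varepsilon\le\rho_0$, the
following hold on $G$.
\begin{itemize}
\item If $\dP(X)\le\beta_\alpha-\varepsilon$, then $S_N\le-\varepsilon$.
Each $i$ counted by $Y^-$ has $S_i\ge-\varepsilon/2$, hence $R_i>R_N$. Thus
$Np_X\ge Y^-$.
\item If $\dP(X)>\beta_\alpha+\varepsilon$, then $S_N\ge\varepsilon$. Each
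$i$ not counted by $Y^+$ has $S_i\le\varepsilon/2$, hence $R_i<R_N$. Thus
$Np_X\le Y^+$.
\end{itemize}
For $X$ to lie in the symmetric difference we need $p_X\le\alpha$ in the
first case and $p_X>\alpha$ in the second. Consequently
\[
\PP\big(X\in\gamma^\alpha(\aleph_n)\,\triangle\,\Qba\big)
\le\omega(\varepsilon)+\PP(Y^-\le\alpha N)+\PP(Y^+>\alpha N)+\PP(G^c),
\]
and \eqref{eq:binomial} bounds the two middle terms as stated.
\end{proof}

\begin{rem}\label{rem:comparison}
Theorem~6.4 of \cite{cjm} is stated for $\mathcal{X}=\R^d$ under the same
hypotheses and the further condition $\varepsilon/(4\kappa)>1/n$. Its first
three terms are those above, and its fourth is
\[
2C\big(n^{2d+2}+1\big)
\exp\Big\{-2n\Big(\frac{\varepsilon}{4\kappa}-\frac1n\Big)^2\Big\},
\]
where the universal constant $C$ absorbs a factor $4e^8$. Since
$N\le n^{2d+2}+1$ and $0<\varepsilon/(4\kappa)-1/n<\varepsilon/(4\kappa)$,
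Theorem~\ref{thm:main} implies that result in full, already with $C=1$.
Atoms of $P$ and ties among the scores are allowed throughout.
\end{rem}

\subsection{Rates of convergence}\label{rates}

Under \ref{H2}, the law of $\dP(X)$ has no atom at $\beta_\alpha$, so
$\PP(\dP(X)>\beta_\alpha)=\alpha$. Hence, for $0<t\le t_0$,
\begin{equation}\label{eq:gaps}
\PP(\dP(X)>\beta_\alpha-t)\ge\alpha+c_-t,
\qquad
\PP(\dP(X)>\beta_\alpha+t)\le\alpha-c_+t .
\end{equation}

\begin{cor}\label{cor:rate}
Suppose that \ref{H1} and \ref{H2} hold. Take
$K\ge\max\{2/c_-,1/c_+,\sqrt{12}\,\kappa\}$ and $n\ge2$ such that
$\varepsilon_n:=K(\log n/n)^{1/2}\le\min\{\rho_0,t_0,4\kappa u_0\}$. Then
\[
\PP\big(X\in\gamma^\alpha(\aleph_n)\,\triangle\,\Qba\big)
\le L\varepsilon_n+5n^{-1/2}.
\]
\end{cor}

\begin{proof}
Put $\varepsilon=\varepsilon_n$ in Theorem~\ref{thm:main}. By \ref{H2} and
\eqref{eq:gaps}, the four terms are at most $L\varepsilon_n$,
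$n^{-K^2c_-^2/8}\le n^{-1/2}$, $n^{-K^2c_+^2/2}\le n^{-1/2}$ and
$2Nn^{-K^2/(8\kappa^2)}\le3n^{-1/2}$.
\end{proof}

This contains \cite[Corollary~6.6]{cjm}, which has $\sqrt{32(2d+5/2)}$ in
place of $\sqrt{12}$ and $2+4C$ in place of $5$. The dimension now enters
only through the constants in the assumptions.

We end with a refinement, on which nothing above depends. The logarithm
disappears if we count the inaccurate scores instead of excluding them all.
For this we use the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's
constant \cite{massart}: the supremum distance $\Delta$ between the
empirical and true distribution functions of $N$ i.i.d.\ real variables
satisfies $\PP(\Delta>t)\le2e^{-2Nt^2}$ for $t>0$. Integrating gives
$\E\Delta\le\sqrt{\pi/(2N)}$.

\begin{prop}\label{prop:root-n}
Suppose that \ref{H1} and \ref{H2} hold. Put $c:=\min\{c_-,c_+\}$,
$\rho:=\min\{\rho_0,t_0,2\kappa u_0\}$ and $L_1:=\max\{L,1/\rho\}$. Then,
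for every $n\ge1$,
\[
\PP\big(X\in\gamma^\alpha(\aleph_n)\,\triangle\,\Qba\big)
\le\Big(2+\frac{3L_1}{c}\Big)(1+2\kappa L_1)\sqrt{\frac{\pi}{2n}} .
\]
\end{prop}

\begin{proof}
Shrinking the band preserves \ref{H1}, so we may assume $\rho_0=\rho$. Then
$\PP(|S_i|\le t)\le L_1t$ for all $t\ge0$: this follows from \ref{H2} when
$t<\rho$, and is trivial otherwise. In particular $S_i\ne0$ almost surely.

Call $i$ \emph{good} if $|\hat S_i-S_i|<|S_i|/2$, and let $W$ be the
proportion of indices that are not good. Put
$g(t):=e^{-nt^2/(2\kappa^2)}$. Lemma~\ref{lem:median}, applied given $X_i$
with $u=|S_i|/(2\kappa)\le u_0$, yields
\[
\E W\le2\,\E g(|S_1|)
=2\int_0^\infty\PP(|S_1|\le t)\,|g'(t)|\,dt
\le2L_1\int_0^\infty t\,|g'(t)|\,dt
=2\kappa L_1\sqrt{\frac{\pi}{2n}} .
\]

Let $p_j:=N^{-1}\#\{i:R_i\ge R_j\}$. Call $j$ an \emph{error} if $S_j>0$
and $p_j>\alpha$, or if $S_j\le0$ and $p_j\le\alpha$. The index $N$ is an
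error exactly when $X\in\gamma^\alpha(\aleph_n)\,\triangle\,\Qba$. By
exchangeability, the probability of this event equals the expected
proportion of errors. (The same averaging is used for symmetric differences
in \cite{zhang}.)

Let $\Delta$ be the supremum distance above for the sample
$S_1,\dots,S_N$. Take a good index $j$ and put $t:=|S_j|/3\in(0,\rho)$. If
$S_j>0$, every good $i$ with $S_i\le t$ has $\hat S_i<3t/2<\hat S_j$, hence
$R_i<R_j$. By \eqref{eq:gaps}, $p_j\le\alpha-ct+\Delta+W$. If $S_j<0$, every
good $i$ with $S_i>-t$ has $\hat S_i>-3t/2>\hat S_j$, and likewise
$p_j\ge\alpha+ct-\Delta-W$. So a good index $j$ can be an error only if
\[
|S_j|\le\tau:=3(\Delta+W)/c .
\]
The proportion of indices with $|S_j|\le s$ is at most $L_1s+2\Delta$,
simultaneously for all $s\ge0$. The proportion of errors is therefore at
most $W+L_1\tau+2\Delta\le(2+3L_1/c)(\Delta+W)$, and it remains to take
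expectations.
\end{proof}

\end{document}
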